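# A centered customized proximal point algorithm for separable convex programming, with an $O(1/t^2)$ gap bound on a prescribed compact set

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two-block convex programs with $m$ linear constraints, Cai, Gu, He and Yuan bounded the ergodic gap of their relaxed customized proximal point algorithm (PPA) by $\|v-v^0\|_M^2/(2\gamma(t+1))$, where $0<\gamma<2$. We keep their two subproblems, assumed solvable, and change only the points at which these are solved and the averaging weights. The distance to the initial point can then be replaced, with the same constant, by the distance to any compact convex set containing it. The price is a term of order $1/t^2$ proportional to the squared Gaussian width of that set. The set and the number of iterations are fixed in advance. In particular, the gap over the set is $O(1/t^2)$, without smoothness or strong convexity and with no further dependence on the dimension. For unit $\ell_1$ balls the bound is $O(\log m/t^2)$. For unit nuclear norm balls of $n\times n$ matrices it is $O(n/t^2)$. When $t$ is at most a small multiple of $m$, no deterministic method using such subproblems improves the first bound by more than a factor $O(\log m)$, or, for $t\ge n$, the second by more than a constant factor. All bounds count subproblems only. The new step requires a high-dimensional integration, whose cost we do not analyze.

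**Keywords:** Proximal point algorithm, convex programming, separable structure, convergence rate, Gaussian width, lower complexity bound

## 1 Introduction

The proximal point algorithm (PPA) and the alternating direction method (ADM) are closely related [5] tools for the model

$$\min\{F(x)+G(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\}. \tag{1.1}$$

Here $F:\mathbb R^{n_1}\to\mathbb R$ and $G:\mathbb R^{n_2}\to\mathbb R$ are convex, $\mathcal X$ and $\mathcal Y$ are nonempty closed convex sets, and $b\in\mathbb R^m$. Let $\lambda$ be the multiplier, and write $w=(x,y,\lambda)$, $v=(y,\lambda)$ and $\Omega=\mathcal X\times\mathcal Y\times\mathbb R^m$.

Each iteration of the relaxed customized PPA of Cai, Gu, He and Yuan [3] solves one $x$-subproblem and one $y$-subproblem with a penalty $\beta>0$. It then relaxes the result with a factor $\gamma\in(0,2)$. Their main result [3, Theorem 5.3] states that the average $\bar w_t$ of the first $t+1$ predictors satisfies

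$$(\bar w_t-w)^T\mathcal F(w)\le\frac{\|v-v^0\|_M^2}{2\gamma(t+1)},\qquad\forall w\in\Omega. \tag{1.2}$$

Here $\mathcal F$ is the saddle operator of (1.1), and

$$M=S^TS,\qquad Sv:=\sqrt\beta\,By-\lambda/\sqrt\beta .$$

Thus the gap over a compact set $\mathcal D\subset\Omega$ is $O(R^2/t)$, where $R$ is the $M$-radius of $\mathcal D$ around $v^0$. ADM has a bound of the same kind [9].

Later work has determined how far such bounds can be sharpened. For the relaxed PPA on monotone variational inequalities, Gu and Yang [6] replaced $2\gamma(t+1)$ by $2(\gamma t+2)$ and showed that this is exact, already in dimension one. Kim's accelerated PPA [11] has an $O(1/t)$ residual, which is optimal [18], and a last-iterate saddle gap bound with constant $1/(4t)$ [22]. See [4] for the corresponding picture for KKT residuals of ADM. On Euclidean balls of large dimension, the order $1/t$ cannot be improved by any method using proximal oracles [24]. Cutting plane methods with certificates [16] converge linearly, but they need on the order of $m$ iterations or more to guarantee a constant-factor reduction.

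All of these upper bounds see $\mathcal D$ only through its radius and dimension. We show that its shape can change the exponent of the rate, long before $t$ reaches $m$. The Gaussian width of a compact set $K\subset\mathbb R^m$ is

$$\operatorname{gw}(K)=\mathbb E\max_{s\in K}g^Ts,$$

where $g$ is a standard Gaussian vector. For a polytope with $N$ vertices in a ball of radius $R$, it is at most $R\sqrt{2\log N}$. Our results are the following.

1). Fix $\gamma\in(0,2)$, a horizon $t$, and a compact convex set $K\ni0$ in $\mathbb R^m$ of dimension $d$. At most $t+1$ customized PPA steps, taken at suitable points, have a weighted average $\bar w_t$ such that for all $w\in\Omega$

$$(\bar w_t-w)^T\mathcal F(w)\le\max\left\{\frac{\operatorname{dist}(S(v-v^0),K)^2}{2\gamma(t+1)},\ C_\gamma\frac{\operatorname{gw}(K)^2}{(t+1)^2}\,e^{-c_\gamma(t+1)/d}\right\}. \tag{1.3}$$

The positive constants $C_\gamma,c_\gamma$ depend only on $\gamma$. For $K=\{0\}$ this is the inequality (1.2). If $K$ contains $S(v-v^0)$ for every $w\in\mathcal D$, the first term vanishes on $\mathcal D$.

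2). Let $B(y-y^0)$ and $\lambda-\lambda^0$ range over the unit $\ell_p$ and $\ell_q$ balls, where $p,q\in[1,2]$, and put $a=1/p+1/q\in[1,2]$. The gap after $T\ge2$ subproblems is $O((\log 2m)^{a-1}T^{-a})$, whereas (1.2) gives $O(1/T)$. For the Schatten balls of $n\times n$ matrices, the gap is $O(n^{a-1}T^{-a})$.

3). We prove lower bounds for all deterministic methods that access the two blocks through subproblems, even with arbitrary convex penalties. If $4(T+1)\le m$, the first rate in 2) is optimal up to its logarithmic factor. If also $T\ge n$, the second is optimal up to an absolute constant.

Several ingredients come from earlier work. Cutting with affine bounds and choosing the weights afterwards is the technique of level methods [12] and accuracy certificates [16]. Intrinsic volumes and volumes of parallel bodies serve as potentials in contextual search [13, 17]. The closest geometric precedent is [2], where the movement of the Steiner point of nested bodies is controlled by the mean width, up to a logarithmic factor. Our potential is a variant of the Wills functional [8, 15, 23].

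Guzmán [7] asked whether first-order minimization becomes faster on domains smaller than the natural ball. We recall recent preprints of Martínez-Rubio, Guzmán and coauthors that obtain such gains on $\ell_p$ balls, and we credit them from memory. Rates beyond $1/t$ are also known for bilinear games accessed through matrix-vector products [10]. To our knowledge, the bound (1.3), the contraction estimate behind it (Lemma 4.2), and the resulting rates for (1.1) are new.

Section 2 collects preliminaries, and Section 3 presents the algorithm. Section 4 proves the contraction of the potential, and Section 5 derives the rates. Section 6 contains the lower bounds, and Section 7 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $\Pi_K$ for the projection onto $K$. The letters $C$ and $c$ without subscripts denote positive absolute constants whose values may change.

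The Lagrange function of (1.1) is $L(x,y,\lambda)=F(x)+G(y)-\lambda^T(Ax+By-b)$. The saddle operator is

$$\mathcal F(w)=\big(F'(x)-A^T\lambda,\ \ G'(y)-B^T\lambda,\ \ Ax+By-b\big),$$

where $F'(x)$ and $G'(y)$ are arbitrary subgradients. We work with the gap

$$\mathcal G(\bar w,w):=L(\bar x,\bar y,\lambda)-L(x,y,\bar\lambda).$$

It is convex in $\bar w$. The subgradient inequality gives $(\bar w-w)^T\mathcal F(w)\le\mathcal G(\bar w,w)$, so it suffices to bound $\mathcal G$.

The customized PPA step of [3] maps $v^k=(y^k,\lambda^k)$ to the predictor $\tilde w^k$ defined by

$$\begin{cases}\tilde x^k\in\arg\min\{F(x)-(\lambda^k)^TAx+\frac\beta2\|Ax+By^k-b\|^2\mid x\in\mathcal X\},\\ \tilde\lambda^k=\lambda^k-\beta(A\tilde x^k+By^k-b),\\ \tilde y^k\in\arg\min\{G(y)-(\tilde\lambda^k)^TBy+\frac\beta2\|A\tilde x^k+By-b\|^2\mid y\in\mathcal Y\}.\end{cases} \tag{2.1}$$

Throughout, we assume that these subproblems have solutions for every input. Put

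$$s^k=S(v^k-v^0),\qquad r^k=S(v^k-\tilde v^k)=-\sqrt\beta\,(A\tilde x^k+B\tilde y^k-b),$$

and define the affine function

$$\ell_k(s)=(r^k)^T(s^k-s)-\|r^k\|^2. \tag{2.2}$$

Any prescribed $s^k\in\mathbb R^m$ is realized by $v^k=(y^0,\lambda^0-\sqrt\beta\,s^k)$. We call (2.1) with this input *the step at $s^k$*. The next lemma is the basic inequality of [3], written for $\mathcal G$.

**Lemma 2.1.** *For every $w\in\Omega$, we have $\mathcal G(\tilde w^k,w)\le\ell_k(S(v-v^0))$.*

*Proof.* The optimality conditions of (2.1) give

$$F(\tilde x^k)-F(x)\le(\tilde\lambda^k)^TA(\tilde x^k-x),\qquad G(\tilde y^k)-G(y)\le(\tilde\lambda^k+\sqrt\beta\,r^k)^TB(\tilde y^k-y).$$

Substituting both into the definition of $\mathcal G$, we obtain

$$\mathcal G(\tilde w^k,w)\le(\tilde\lambda^k-\lambda)^T(A\tilde x^k+B\tilde y^k-b)+\sqrt\beta\,(r^k)^TB(\tilde y^k-y)=(r^k)^TS(\tilde v^k-v).$$

Finally, $S(\tilde v^k-v)=s^k-r^k-S(v-v^0)$. □

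For a nonempty compact convex set $K\subset\mathbb R^m$, the normalized Wills functional is

$$W(K)=(2\pi)^{-m/2}\int_{\mathbb R^m}e^{-\operatorname{dist}(s,K)^2/2}\,ds .$$

**Lemma 2.2.** *If $d=\dim K\ge1$, then $1+\operatorname{gw}(K)\le W(K)\le(1+e\operatorname{gw}(K)/d)^d$.*

*Proof.* Hadwiger's formula [8] states that $W(K)=\sum_{j=0}^d(2\pi)^{-j/2}V_j(K)$, where the $V_j\ge0$ are the intrinsic volumes. Here $V_0=1$ and $V_1=\sqrt{2\pi}\operatorname{gw}(K)$; see [23]. This gives the lower bound.

McMullen's inequality [15] states that $V_j\le V_1^j/j!$. Hence $W(K)\le\sum_{j\le d}\operatorname{gw}(K)^j/j!$. The upper bound follows from $1/j!\le(e/j)^j\le\binom dj(e/d)^j$ for $1\le j\le d$. □

If $0\in K$ and $R=\max_{s\in K}\|s\|$, then $K$ contains a segment of length $R$. Therefore

$$R\le\sqrt{2\pi}\operatorname{gw}(K). \tag{2.3}$$

We also use Prékopa's theorem [20], by which marginals of log-concave functions are log-concave. Finally, let $Y$ be a real random variable with a log-concave density, mean zero and standard deviation $\varsigma$. Then [14, Section 5]

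$$\mathbb P(Y\ge0)\ge1/e,\qquad\text{the density of }Y\text{ is at most }1/\varsigma,\qquad\mathbb E|Y|^3\le C\varsigma^3. \tag{2.4}$$

## 3 A centered customized proximal point algorithm

We first explain the idea. Suppose that the target accuracy is $\varepsilon$. By Lemma 2.1, the points $s$ that still matter after the $k$-th step are those with $\ell_k(s)>\varepsilon$. Each of them satisfies

$$\frac{(r^k)^T(s^k-s)}{\|r^k\|}>\|r^k\|+\frac\varepsilon{\|r^k\|}\ge2\sqrt\varepsilon. \tag{3.1}$$

So they lie in a half-space at distance at least $2\sqrt\varepsilon$ from $s^k$, whatever the size of the residual. We therefore take $s^k$ to be a center of the remaining points, chosen so that every such cut reduces a potential.

Let $P\subset\mathbb R^{m+1}\times\mathbb R^m$ be nonempty, compact and convex. Define

$$Z(P)=(2\pi)^{-(m+1)/2}\int_{\mathbb R^{m+1}}e^{-\operatorname{dist}((\zeta,0),P)^2/2}\,d\zeta. \tag{3.2}$$

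Let $U=(\zeta,0)$, where $\zeta$ is random with density proportional to the integrand. The center of $P$ is

$$\operatorname{cen}(P)=\mathbb E\,\Pi_P(U)\in P. \tag{3.3}$$

We write points of $P$ as $(u,\eta,z)\in\mathbb R^m\times\mathbb R\times\mathbb R^m$. The block $u$ will represent the part of $s$ in $K$, and $z$ the remainder. Integrating over $u$ produces the Gaussian width in (1.3), while keeping $z$ out of the integration produces the squared distance. The scalar $\eta$ records the target accuracy, which in (1.3) varies with $s$.

Next we fix the constants. Given $\gamma\in(0,2)$, put $\kappa=(\gamma/2)^{1/4}$. Let $\delta=\delta(\kappa)$ be the number given by Lemma 4.2 below, and set

$$\alpha=\sqrt{\frac{1-\kappa}{2\kappa}},\qquad h=\frac{\delta^2}{4\kappa},\qquad c_\gamma=\frac{\kappa^2(1-\kappa)\delta^2}{10},\qquad\theta=\kappa^3\delta^2(t+1).$$

These satisfy

$$1+2\alpha^2=\frac1\kappa,\qquad2\sqrt{h\kappa}=\delta,\qquad\frac h\theta=\frac1{2\gamma(t+1)}. \tag{3.4}$$

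Choose $t_\gamma$, depending only on $\gamma$, such that every $t\ge t_\gamma$ satisfies

$$t\ge\kappa(t+1),\qquad\theta\ge h,\qquad1+\frac{(\sqrt{2\pi}\,\alpha+\sqrt\theta)^3}{\alpha h}<e^{c_\gamma(t+1)}. \tag{3.5}$$

For a compact convex set $K\ni0$ with $d=\dim K\ge1$ and $R=\max_{s\in K}\|s\|$, put

$$\sigma=\frac{e\operatorname{gw}(K)}{\alpha c_\gamma(t+1)}\,e^{-c_\gamma(t+1)/(2d)},\qquad\Gamma=\frac R\sigma+\sqrt\theta,\qquad\tau(s)=\max\Big\{\sigma,\frac{\operatorname{dist}(s,K)}{\sqrt\theta}\Big\}. \tag{3.6}$$

The target accuracy at $s$ is the convex function $h\tau(s)^2$.

**Algorithm 1: A centered customized PPA for (1.1)**

Let $\beta>0$, $\gamma\in(0,2)$, $v^0$, an integer $t\ge0$ and a compact convex set $K\ni0$ be given.

If $K=\{0\}$ or $t<t_\gamma$, take the steps at $s^0=0$ and at $s^{k+1}=s^k-2r^k$ for $0\le k<t$, and return the uniform average of $\tilde w^0,\dots,\tilde w^t$. Otherwise proceed as follows.

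**Step 1. Initialization.** Take the step at $s^0=0$. If $r^0=0$, go to Step 3. Otherwise put $\Lambda=\|r^0\|\Gamma^2/(\alpha h)$ and

$$P_1=\frac1{\alpha\sigma}K\times\Big[\frac\Gamma\alpha,\frac{\Gamma^3}{\alpha h}\Big]\times\sqrt\theta\,\mathbb B .$$

**Step 2. Centered steps.** For $k=1,\dots,t$, compute $(u^k,\eta^k,z^k)=\operatorname{cen}(P_k)$ and take the step at

$$s^k=\Lambda(\alpha u^k+z^k)/\eta^k .$$

If $r^k=0$, go to Step 3. Otherwise put $P_{k+1}=P_k\cap H_k$, where

$$H_k=\Big\{(u,\eta,z)\ \Big|\ \frac{(r^k)^T}{\|r^k\|}\Big(\frac\eta\Lambda s^k-\alpha u-z\Big)\ge2\sqrt h\Big\}. \tag{3.7}$$

If $P_{k+1}$ is empty, go to Step 3.

**Step 3. Averaging.** Let $I$ be the index set of the steps taken. Choose $\xi_k\ge0$ with $\sum_{k\in I}\xi_k=1$ and

$$\sum_{k\in I}\xi_k\ell_k(s)\le h\tau(s)^2,\qquad\forall s\in\mathbb R^m. \tag{3.8}$$

Return $\bar w_t=\sum_{k\in I}\xi_k\tilde w^k$.

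**Remark 3.1.** The interval in $P_1$ is nonempty because $\Gamma^2\ge\theta\ge h$. Lemma 5.1 shows that the weights in Step 3 exist. The parameter $\gamma$ is no longer a relaxation factor. It only specifies the constant to be attained in (1.3).

**Remark 3.2.** The data $F,G,\mathcal X,\mathcal Y$ enter only through (2.1). The centers and weights are computed from $K$ and the residuals. This computation is much heavier than the relaxation step of [3], and we treat it as exact.

## 4 Contraction of the potential

Fix $P$ as in (3.2), and let $\varphi=\frac12\operatorname{dist}(\cdot,P)^2$. This function is convex, and its gradient $\nabla\varphi=\mathrm{Id}-\Pi_P$ is $1$-Lipschitz. The vector $U$ is log-concave, but $\Pi_P(U)$ need not be. We first show that their difference fluctuates little in every direction.

**Lemma 4.1.** *Let $\nu$ be a unit vector and $\Delta=\nu^T(\nabla\varphi(U)-\mathbb E\nabla\varphi(U))$. Then $\mathbb Ee^{x\Delta}\le e^{x^2/2}$ for all $x\in\mathbb R$.*

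*Proof.* Let $J(x)=\int e^{-\varphi((\zeta,0)-x\nu)}d\zeta$. Since $P$ is compact, the integrand has Gaussian decay, and we may differentiate under the integral. This gives $(\log J)'(0)=\mathbb E\,\nu^T\nabla\varphi(U)$. By Prékopa's theorem, $\log J$ is concave. Hence

$$J(x)\le J(0)\exp\big(x\,\mathbb E\,\nu^T\nabla\varphi(U)\big).$$

On the other hand, $\varphi(U-x\nu)\le\varphi(U)-x\nu^T\nabla\varphi(U)+x^2/2$, so

$$J(x)\ge J(0)\,e^{-x^2/2}\,\mathbb E\exp\big(x\,\nu^T\nabla\varphi(U)\big).$$

Comparing the two bounds proves the assertion. □

The next lemma is the contraction property. Its constant can be taken arbitrarily close to $1/2$, and this is what preserves the constant of (1.2).

**Lemma 4.2.** *For every $\kappa\in(0,1)$ there is $\delta\in(0,1/3]$, depending only on $\kappa$, with the following property. If $H$ is a closed half-space with $\operatorname{dist}(\operatorname{cen}(P),H)\ge\delta$ and $P\cap H\ne\emptyset$, then*

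$$Z(P\cap H)\le e^{-\kappa\delta^2/2}Z(P).$$

*Proof.* Choose a unit vector $\nu$ such that $\nu^T(p-\operatorname{cen}(P))\le-\delta$ for all $p\in H$. Put $X=\nu^T(\Pi_P(U)-\operatorname{cen}(P))$, so that $\mathbb EX=0$. For $p\in P\cap H$, the projection inequality gives

$$\|U-p\|^2\ge\|U-\Pi_P(U)\|^2+\|\Pi_P(U)-p\|^2\ge\operatorname{dist}(U,P)^2+(\delta+X)_+^2 .$$

With $f(x)=1-e^{-x_+^2/2}$, it follows that $Z(P\cap H)/Z(P)\le1-\mathbb Ef(\delta+X)$. It is therefore enough to prove

$$\mathbb Ef(\delta+X)\ge\kappa\delta^2/2. \tag{4.1}$$

Write $X=Y-\Delta$, where $Y=\nu^T(U-\mathbb EU)$ and $\Delta$ is as in Lemma 4.1. The variable $Y$ has mean zero, and it either vanishes or has a log-concave density. Let $\varsigma$ be its standard deviation.

Suppose first that $\varsigma\ge40$. By (2.4), $\mathbb P(Y\ge4)\ge1/e-1/10$. By Lemma 4.1, $\mathbb P(\Delta>3)\le e^{-9/2}$. Hence $\mathbb P(X\ge1)\ge1/4$. Since $f(1)>1/3$, we get $\mathbb Ef(\delta+X)\ge1/12$. This implies (4.1) for every $\delta\le1/3$.

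Now suppose that $\varsigma<40$. By (2.4) and Lemma 4.1, $\mathbb E|\delta+X|^3\le C$. Let $l$ be the tangent line of $f$ at $\delta$. We claim that

$$f(x)\ge l(x)-9\delta^3x_+^3,\qquad\forall x\in\mathbb R. \tag{4.2}$$

The function $f$ is convex on $(-\infty,1]$, so $f\ge l$ there. In particular $l(0)\le0$. As $f'(\delta)\le\delta$, we have $l(x)\le\delta x$ for $x\ge0$. For $1\le x\le1/(3\delta)$ this gives $l(x)\le1/3\le f(x)$. For $x>1/(3\delta)$ it gives $l(x)\le9\delta^3x^3$. Thus (4.2) holds.

Taking expectations in (4.2) and using $\mathbb EX=0$, we obtain

$$\mathbb Ef(\delta+X)\ge f(\delta)-C\delta^3\ge\frac{\delta^2}2-\frac{\delta^4}8-C\delta^3 .$$

This proves (4.1) when $\delta$ is a sufficiently small absolute multiple of $1-\kappa$. □

## 5 Convergence rate

We first verify that Step 3 can be carried out.

**Lemma 5.1.** *Let $K\ne\{0\}$ and $t\ge t_\gamma$. Then there are weights satisfying (3.8).*

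*Proof.* The functions $h\tau^2-\ell_k$, $k\in I$, are finite and convex. By the theorem of the alternative [21, Theorem 21.1], either some convex combination of them is nonnegative everywhere, or all of them are negative at a common point. The first case is (3.8). Suppose, for a contradiction, that some $s$ satisfies

$$\ell_k(s)>h\tau^2\quad\text{for all }k\in I,\qquad\text{where }\tau=\tau(s). \tag{5.1}$$

In particular, $r^k\ne0$ for all $k\in I$.

*The point $s$ defines a point of every $P_k$.* By (3.6), $\|s\|\le R+\sqrt\theta\,\tau\le\Gamma\tau$. So (5.1) with $k=0$ gives $h\tau^2+\|r^0\|^2<\Gamma\|r^0\|\tau$, and hence

$$\|r^0\|/\Gamma<\tau<\Gamma\|r^0\|/h .$$

Together with $0\in K$ and the definition of $\tau$, this shows that

$$\hat s=\Big(\frac{\Pi_Ks}{\alpha\tau},\ \frac\Lambda\tau,\ \frac{s-\Pi_Ks}\tau\Big)\in P_1 .$$

At $\hat s$, the linear form in (3.7) equals $(r^k)^T(s^k-s)/(\tau\|r^k\|)$. By (3.1) with $\varepsilon=h\tau^2$, this exceeds $2\sqrt h$. Thus $\hat s$ survives every cut. The algorithm does not stop early, and $\hat s\in P_{t+1}$.

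*A lower bound for $Z(P_1)$.* Since $\operatorname{cen}(P_k)\in P_1$, we have $\|\alpha u^k+z^k\|\le\Gamma$ and $\eta^k\ge\Gamma/\alpha$. Hence $\|s^k\|\le\alpha\Lambda$. The linear form in (3.7) therefore has a gradient of squared norm at most $1+2\alpha^2$. The form vanishes at $\operatorname{cen}(P_k)$, so (3.4) gives

$$\operatorname{dist}(\operatorname{cen}(P_k),H_k)\ge2\sqrt{h\kappa}=\delta .$$

The last block of $\hat s$ has norm at most $\sqrt\theta$, so $Z(\{\hat s\})\ge e^{-\theta/2}$. Applying Lemma 4.2 for $k=1,\dots,t$ yields

$$e^{-\theta/2}\le Z(P_{t+1})\le e^{-\kappa\delta^2t/2}Z(P_1).$$

Using $t\ge\kappa(t+1)$, we conclude that

$$\log Z(P_1)\ge\tfrac12(\kappa^2-\kappa^3)\delta^2(t+1)=5c_\gamma(t+1). \tag{5.2}$$

*An upper bound for $Z(P_1)$.* Let $W=W(K/(\alpha\sigma))$ and $x=c_\gamma(t+1)/d$. By Lemma 2.2 and the choice of $\sigma$,

$$W\le(1+xe^{x/2})^d\le e^{xd}=e^{c_\gamma(t+1)} .$$

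The lower bound in Lemma 2.2 and (2.3) give $W\ge1$ and $R/\sigma\le\sqrt{2\pi}\,\alpha W$. Hence $\Gamma\le(\sqrt{2\pi}\,\alpha+\sqrt\theta)W$.

The integral $Z(P_1)$ factorizes. The first factor of $P_1$ contributes $W$. The interval contributes one plus its length divided by $\sqrt{2\pi}$. The ball contributes $1$, because it contains the origin. By (3.5),

$$Z(P_1)\le W\Big(1+\frac{\Gamma^3}{\alpha h}\Big)\le W^4\Big(1+\frac{(\sqrt{2\pi}\,\alpha+\sqrt\theta)^3}{\alpha h}\Big)<e^{5c_\gamma(t+1)} .$$

This contradicts (5.2). □

We can now prove the main theorem.

**Theorem 5.2.** *For every $\gamma\in(0,2)$ there are $C_\gamma,c_\gamma>0$ with the following property. Assume that the subproblems (2.1) are solvable. Let $t\ge0$, and let $K\subset\mathbb R^m$ be a compact convex set of dimension $d$ containing $0$. Then Algorithm 1 takes at most $t+1$ steps (2.1) and returns $\bar w_t\in\Omega$ such that, for all $w\in\Omega$,*

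$$(\bar w_t-w)^T\mathcal F(w)\le\mathcal G(\bar w_t,w)\le\max\left\{\frac{\operatorname{dist}(S(v-v^0),K)^2}{2\gamma(t+1)},\ C_\gamma\frac{\operatorname{gw}(K)^2}{(t+1)^2}\,e^{-c_\gamma(t+1)/d}\right\}. \tag{5.3}$$

*For $K=\{0\}$, the second term is read as $0$.*

*Proof.* The output is a convex combination of points of $\Omega$, so it lies in $\Omega$. Put $s=S(v-v^0)$.

Let $K\ne\{0\}$ and $t\ge t_\gamma$. By convexity and Lemmas 2.1 and 5.1,

$$\mathcal G(\bar w_t,w)\le\sum_{k\in I}\xi_k\ell_k(s)\le\max\Big\{\frac h\theta\operatorname{dist}(s,K)^2,\ h\sigma^2\Big\}.$$

In view of (3.4) and (3.6), this is (5.3).

In the remaining cases $s^{k+1}=s^k-2r^k$, so that $4\ell_k(s)=\|s^k-s\|^2-\|s^{k+1}-s\|^2$. Summing as in [3] gives

$$\mathcal G(\bar w_t,w)\le\frac{\|s\|^2}{4(t+1)}\le\frac{(\operatorname{dist}(s,K)+R)^2}{4(t+1)} .$$

If $R\le(\sqrt{2/\gamma}-1)\operatorname{dist}(s,K)$, this is at most the first term of (5.3). This covers $K=\{0\}$.

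Otherwise, by (2.3), it is at most $\operatorname{gw}(K)^2$ times a constant depending only on $\gamma$. In this case $t<t_\gamma$ and $d\ge1$, so the second term of (5.3) covers it once $C_\gamma$ is large enough. □

For a compact set $\mathcal D\subset\Omega$, let $K$ be the convex hull of $0$ and the points $S(v-v^0)$, $w\in\mathcal D$. Taking $\gamma=1$ gives

$$\sup_{w\in\mathcal D}\mathcal G(\bar w_t,w)\le C\operatorname{gw}(K)^2/(t+1)^2 .$$

Taking a smaller $K$ and balancing the two terms gives intermediate rates. For sets $K_1,K_2\subset\mathbb R^m$, write

$$\mathcal D(K_1,K_2)=\{w\in\Omega\mid B(y-y^0)\in K_1,\ \lambda-\lambda^0\in K_2\}.$$

**Corollary 5.3.** *Let $N=t+1$. For $i=1,2$, let $K_i\subset K_i'+\rho_i\mathbb B$, where $K_i'$ is compact and convex and contains $0$. Assume that*

$$\vartheta_i:=\operatorname{gw}(K_i')/N+\rho_i/\sqrt N>0 .$$

*Then Algorithm 1 with $\gamma=1$, $\beta=\vartheta_2/\vartheta_1$ and $K=\sqrt\beta K_1'-K_2'/\sqrt\beta$ satisfies*

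$$\sup_{w\in\mathcal D(K_1,K_2)}\mathcal G(\bar w_t,w)\le C\vartheta_1\vartheta_2. \tag{5.4}$$

*In particular, let $p,q\in[1,2]$ and $a=1/p+1/q$. For suitable $K_i'$ and $\rho_i$, the right-hand side is at most*

*(i) $C(\log2m)^{a-1}N^{-a}$, if $K_1,K_2$ are the unit $\ell_p$ and $\ell_q$ balls;*

*(ii) $Cn^{a-1}N^{-a}$, if $\mathbb R^m=\mathbb R^{n\times n}$ and $K_1,K_2$ are the unit Schatten $p$- and $q$-balls.*

*Proof.* We have $\operatorname{gw}(K)=\sqrt\beta\operatorname{gw}(K_1')+\operatorname{gw}(K_2')/\sqrt\beta$. On $\mathcal D(K_1,K_2)$, the distance in (5.3) is at most $\sqrt\beta\rho_1+\rho_2/\sqrt\beta$. So the gap is at most $C(\sqrt\beta\,\vartheta_1+\vartheta_2/\sqrt\beta)^2$, which proves (5.4).

For (i), let $\mathbb B_p$ be the unit $\ell_p$ ball and let $j>0$ be real. Separating the entries of modulus greater than $j^{-1/p}$ from the others shows that

$$\mathbb B_p\subset j^{1-1/p}\,\mathbb B_1+j^{1/2-1/p}\,\mathbb B .$$

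Also $\operatorname{gw}(\mathbb B_1)^2\le D:=2\log2m$. The choice $j=N/D$ gives $\vartheta_1\le2D^{1/p-1/2}N^{-1/p}$, and likewise for $\vartheta_2$.

For (ii), apply the same splitting to the singular values. The expected spectral norm of an $n\times n$ standard Gaussian matrix is at most $2\sqrt n$, so we may take $D=4n$. □

**Remark 5.4.** These bounds control the usual errors. Let $(x^*,y^*)$ solve (1.1), and let $\lambda^0=0$. Suppose that a bound $\|B(y^*-y^0)\|_1\le R_1$ is known, and fix $\rho>0$. Then (5.4) with $K_1=R_1\mathbb B_1$ and $K_2=\rho\mathbb B$ gives

$$F(\bar x_t)+G(\bar y_t)-F(x^*)-G(y^*)+\rho\|A\bar x_t+B\bar y_t-b\|\le\frac{C\rho R_1\sqrt{\log2m}}{(t+1)^{3/2}} .$$

In the total variation model of [3, Section 6.2] with $y^0=0$, one may take $R_1$ to be $\sqrt2$ times the objective value at any feasible point.

## 6 Lower bounds

We consider deterministic methods that know $A,B,b,K_1,K_2$ and start from $v^0=0$. In one *call*, a method chooses a convex function $\psi:\mathbb R^m\to\mathbb R$ and one of the two blocks. It receives a minimizer, if there is one, of $F(x)+\psi(Ax)$ over $\mathcal X$ or of $G(y)+\psi(By)$ over $\mathcal Y$, together with the minimum value. A step (2.1) consists of two calls. The model also covers variable penalties, matrix penalties and nonquadratic penalties.

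After $T$ calls, the method outputs a point $\bar w$. Its error is the supremum of $\mathcal G(\bar w,\cdot)$ over $\mathcal D(K_1,K_2)$, or $+\infty$ if $\bar w\notin\Omega$. Let $\varepsilon_T(K_1,K_2)$ be the infimum over methods of the worst-case error. The worst case is taken over all instances for which (2.1) is solvable, and over all valid answers.

In this section $K_1,K_2$ are origin-symmetric convex bodies, and $\|\cdot\|_{K_i}$ is the norm with unit ball $K_i$. We write $g_V$ for a standard Gaussian vector in a subspace $V$. The construction below uses the familiar chain shared between two blocks [1, 24]. Its directions are drawn at random so that it fits the given bodies.

**Lemma 6.1.** *Let $V\subset\mathbb R^m$ be a subspace of dimension $k\ge4(T+1)$, and let $\mu_i=\mathbb E\|g_V\|_{K_i}$. Then*

$$\varepsilon_T(K_1,K_2)\ge\frac{k}{16(T+1)\mu_1\mu_2}.$$

*Proof.* Fix a method. Put $J=T+1$ and $a_i=\sqrt{k/J}/(4\mu_i)$. Take $F=G=0$, $A=-I$, $B=I$ and $b=0$. For orthonormal vectors $u_1,\dots,u_J$, consider the equations

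$$(E_1)\quad u_1^Tz=a_1,\qquad\qquad(E_j)\quad u_j^Tz=u_{j-1}^Tz\quad(2\le j\le J).$$

Let $\mathcal X$ consist of the points of $a_1\sqrt J\,\mathbb B$ that satisfy the equations of odd index. Define $\mathcal Y$ in the same way with the equations of even index. Both sets contain $z^*=a_1\sum_ju_j$.

*Answering the calls.* We draw the vectors while the method runs. Each $u_j$ is uniform on the unit sphere of the subspace $V_j\subset V$ orthogonal to all earlier $u_i$ and all points returned so far.

The $j$-th call is answered by a fixed selection of a minimizer over a relaxation of the requested set. This relaxation keeps the ball and the equations of index at most $j$. If $(E_j)$ belongs to the requested set, we draw $u_j$ before answering. Otherwise the answer does not involve $u_j$, and we draw $u_j$ afterwards. After the output, we draw $u_J$, requiring it also to be orthogonal to $\bar x$ and $\bar y$. At most $2J$ orthogonality conditions occur, so $\dim V_j\ge k/2$.

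Every omitted equation involves only vectors drawn after the answer, so the answer satisfies it in the form $0=0$. Each answer therefore belongs to the final set and is a valid minimizer over it.

*The error.* We may assume that $\bar x\in\mathcal X$ and $\bar y\in\mathcal Y$. Put $z_j=\bar x$ for odd $j$ and $z_j=\bar y$ for even $j$. The equations telescope to

$$\sum_{j=1}^J(-1)^{j+1}u_j^T(\bar x-\bar y)=\sum_{j=1}^Ju_j^T(z_j-z_{j+1})=a_1-u_J^Tz_{J+1}=a_1. \tag{6.1}$$

Let $\lambda=a_2\sum_j(-1)^{j+1}u_j$ and $w=(z^*,z^*,\lambda)$. Then $\mathcal G(\bar w,w)=\lambda^T(\bar x-\bar y)=a_1a_2$, which is the claimed bound. It remains to find an outcome with $z^*\in K_1$ and $\lambda\in K_2$.

*The size of $w$.* Condition on the history before $u_j$ is drawn. The vector $g_{V_j}$ is the product of its norm and an independent uniform direction. Moreover,

$$\mathbb E\|g_{V_j}\|\ge\sqrt{\dim V_j/2}\ge\sqrt k/2 .$$

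For every convex function $\chi$, Jensen's inequality therefore gives

$$\mathbb E\chi(\pm u_j)\le\mathbb E\chi\big(g_{V_j}/\mathbb E\|g_{V_j}\|\big)\le\mathbb E\chi\big(2g_V/\sqrt k\big).$$

The second inequality holds because the last Gaussian vector has the larger covariance.

Now replace $u_J,u_{J-1},\dots,u_1$ one at a time by independent copies of $2g_V/\sqrt k$. For any fixed signs, this gives $\mathbb E\|\sum_j\pm u_j\|_{K_i}\le2\sqrt{J/k}\,\mu_i$. Hence $\mathbb E(\|z^*\|_{K_1}+\|\lambda\|_{K_2})\le1$, and a suitable outcome exists. □

**Theorem 6.2.** *Let $p,q\in[1,2]$, $a=1/p+1/q$, $T\ge2$ and $4(T+1)\le m$.*

*(i) For the unit $\ell_p$ and $\ell_q$ balls,*

$$c\,T^{-a}\le\varepsilon_T(K_1,K_2)\le C(\log2m)^{a-1}T^{-a}.$$

*(ii) For the unit Schatten $p$- and $q$-balls, with $m=n^2$ and $T\ge n$,*

$$c\,n^{a-1}T^{-a}\le\varepsilon_T(K_1,K_2)\le C\,n^{a-1}T^{-a}.$$

*Proof.* The upper bounds follow from Corollary 5.3 with $N=\lfloor T/2\rfloor$.

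For (i), let $V$ be spanned by $k=4(T+1)$ coordinate vectors. Then $\mu_1\le k^{1/p}$ and $\mu_2\le k^{1/q}$, so Lemma 6.1 gives $\varepsilon_T\ge k^{-a}/4$.

For (ii), put $j=\lceil4(T+1)/n\rceil$, so that $j\le\min\{n,9T/n\}$. Let $V$ consist of the matrices supported on the first $j$ rows, so that $k=jn$. These matrices have rank at most $j$. Hence $\mu_1\le j^{1/p-1/2}\sqrt k$ and $\mu_2\le j^{1/q-1/2}\sqrt k$. Lemma 6.1 gives $\varepsilon_T\ge j^{1-a}/(16(T+1))$. □

The next theorem concerns an arbitrary symmetric body. It shows that the squared Gaussian width is the best constant in an $O(1/T^2)$ bound, up to logarithmic factors and an additive squared radius.

**Theorem 6.3.** *Let $K\subset\mathbb R^m$ be an origin-symmetric convex body, and let $R=\max_{s\in K}\|s\|$. Then*

$$\frac{c\operatorname{gw}(K)^2}{\log^4(2m)}\le R^2+\sup_{T\ge2}T^2\varepsilon_T(K,K)\le C\operatorname{gw}(K)^2 .$$

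*Proof.* The upper bound follows from (2.3) and from (5.4) with $K_i'=K$ and $\rho_i=0$.

For the lower bound we use Pisier's $K$-convexity estimate [19, Chapter 2]. It implies that if $f:\mathbb R^m\to K$ is measurable and $Q=\mathbb E[f(g)g^T]$, then $\mathbb E\|Qg\|_K\le C\log2m$.

Let $f(g)$ maximize $g^Ts$ over $s\in K$. Then $\operatorname{tr}Q=\operatorname{gw}(K)$. Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $Q$. Their sum is at least $\operatorname{tr}Q$, so some $k$ satisfies

$$k\sigma_k\ge\operatorname{gw}(K)/(1+\log m).$$

Let $V$ be spanned by the first $k$ left singular vectors, and put $\mu=\mathbb E\|g_V\|_K$. Since $QQ^T\succeq\sigma_k^2\Pi_V$, we have $\sigma_k\mu\le\mathbb E\|Qg\|_K$. Therefore

$$k/\mu\ge c\operatorname{gw}(K)/\log^2(2m). \tag{6.2}$$

If $k\ge12$, take $T=\lfloor k/4\rfloor-1\ge2$. Lemma 6.1 then gives $T^2\varepsilon_T(K,K)\ge c\,k^2/\mu^2$. If $k<12$, then $\mu\ge\mathbb E\|g_V\|/R$ gives $R^2\ge c\,k^2/\mu^2$. In both cases, (6.2) completes the proof. □

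**Remark 6.4.** No method in this model satisfies (5.3) with $\gamma>2$ in all dimensions. To see this, take $K=\{0\}$ and use the construction of Lemma 6.1 with $T=2(t+1)$. Put $w=(z^*,z^*,\beta a_1\sum_j(-1)^{j+1}u_j)$. Then $\|v\|_M^2=4\beta a_1^2(t+1)$, while (6.1) gives $\mathcal G(\bar w,w)=\beta a_1^2$.

## 7 Conclusions

The subproblems of the customized PPA support a stronger guarantee than the $O(1/t)$ bound of [3]. When the steps are taken at suitable centers and the weights are chosen afterwards, a prescribed compact convex set can take the place of the initial point. The price is of order $\operatorname{gw}(K)^2/t^2$. In the ranges of Theorem 6.2, the resulting rates are optimal among deterministic methods on Schatten balls, and optimal up to a logarithmic factor on $\ell_p$ balls.

The improvement concerns the number of subproblems solved, not the total arithmetic work. We leave open whether inexpensive centers can give the same bounds, and whether the logarithmic factor for $\ell_p$ balls can be removed.
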